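# Criterion Filtering and Adaptive Control: Selection Results for Gaussian and Nearly Fair Devices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tesfatsion's criterion filter can settle on a device that is not the best available. The limiting law of its choice is determined for smooth, nearly fair devices with independent states and generic, nonpessimistic priors. The filter chooses like a mean-variance optimizer who knows the true distributions but draws, for each device, a random coefficient of risk aversion with an explicit density, provided the resulting valuations do not tie. Devices with at most two control variables and no prior optimism are valued at zero. The same law gives a nonasymptotic bound on the probability of missing the best device when that device is linear-quadratic-Gaussian, is initialized by a pilot trial, and has at least three control variables or an optimistic prior. For exactly fair devices, at least one of which has such a dimension or prior, the limiting law of the time shares is also found.

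## 1. INTRODUCTION

The criterion filter of Tesfatsion [12] divides the policies into sets, here called devices, within which the state distribution does not depend on the policy. Each observed state is used to reevaluate every policy of the device just tried, and the policy with the highest evaluation is tried next. Under the hypotheses of [12, Theorem 3.9], one device $\alpha^*$ is eventually used in every period. The distribution of $\alpha^*$ is not given there.

Since the filter makes no provision for exploration, one might expect this distribution to be decided by early accidents. However, each device is represented by the maximum of a fitted function, and such a maximum is biased upward. The bias is largest for devices that have been tried least, so it acts as an exploration bonus. The question taken up here is how much exploration this overfitting supplies, and which device is selected as a result.

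In Secs. 2 and 3 the question is reduced to the infimum of a Brownian quadratic form with drift, and the law of that infimum is computed. A bound on the probability of failure follows for Gaussian devices. In Sec. 4 the same law is shown to govern smooth, nearly fair devices with general state distributions. For example, let a risk-averse gambler with generic barycentric priors face two nearly fair devices offering $d_1,d_2\ge3$ wagers, with maximal Sharpe ratios $\varepsilon S_1\ge\varepsilon S_2>0$. As $\varepsilon\to0$, the probability that he settles on the second tends to

$$\frac{d_2-2}{d_1+d_2-4}\left(\frac{S_2}{S_1}\right)^{d_1-2}.\tag{1.1}$$

In Sec. 5 it is shown that, if the devices are exactly fair, his time shares converge in law to a Dirichlet distribution with parameters $(d_\alpha-2)/2$.

The closest earlier work is that of Zhou, Li, and Wang [14]. They obtain asymptotic settling probabilities for Bernoulli arms with a strongly optimistic prior. Each arm there is a single policy, so there is no maximization within arms; this corresponds to the case $d=0$ below. Lower bounds on the failure probability of greedy rules appear in [1], and Slivkins, Xu, and Zuo [10] characterize when this probability is positive for finite reward structures. Limit laws for tied arms under Thompson sampling are given in [6, 8]. The upward bias itself is the optimizer's curse of [11]. The contribution here is to determine its exact effect on selection and allocation.

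## 2. CRITERION FILTERING WITH SEVERAL DEVICES

PROBLEM 2.1. There is a finite set $A$ of devices. Device $\alpha$ has a policy set $\Theta_\alpha\subseteq\mathbb R^{d_\alpha}$, a return function $W(\omega,\theta)$, and a prior criterion function $W_1^\wedge(\theta)$. The value $d_\alpha=0$ denotes a single policy. The $j$th use of device $\alpha$ reveals a state $\omega_{\alpha j}$. These states are independent, with a distribution depending only on $\alpha$.

The subscript $\alpha$ will be omitted when one device is under discussion. Procedure 3.4 of [12] then takes the following form.

PROCEDURE 2.2. *Filter:* Assign to a device that has been used $m$ times the index

$$V(m)\equiv\max_{\theta\in\Theta}\frac{W_1^\wedge(\theta)+\sum_{j=1}^mW(\omega_j,\theta)}{m+1}.$$

*Control:* Use a device of greatest index, with a maximizing policy. Ties may be broken by any rule.

The procedure *settles on* $\alpha$ if every other device is used only finitely often. The *floor* of a device is $L\equiv\inf_{m\ge0}V(m)$. The following reduction is familiar for index rules (cf. [13, 14]).

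LEMMA 2.3. *If $L_\alpha>L_\beta$ for all $\beta\ne\alpha$, then the procedure settles on $\alpha$.*

PROOF. For each $\beta\ne\alpha$ there is an $m$ with $V_\beta(m)<L_\alpha$. Device $\beta$ cannot be used more than $m$ times. ■

DEFINITION 2.4. A *characteristic* of dimension $d$ consists of a number $c\ge0$, a vector $(b_0,b)\in\mathbb R^{1+d}$, a positive definite matrix $H$ of order $d$, and a covariance matrix $\Gamma$ of order $1+d$ whose lower right block $\Sigma$ of order $d$ is positive definite. For $t\ge0$ put

$$\psi(t)\equiv\max_{z\in\mathbb R^d}\Big[b_0+b\cdot z-\tfrac12z^{\mathsf T}Hz-\tfrac t2(1,z)^{\mathsf T}\Gamma(1,z)\Big],$$

$$\phi(t)\equiv e^{-ct}\det(I+tH^{-1}\Sigma)^{-1/2},\qquad\kappa\equiv\int_0^\infty\phi(t)\,dt.$$

The characteristic is *transient* if $\kappa<\infty$, that is, if $c>0$ or $d\ge3$. Otherwise it is *recurrent*.

Let $q(y)\equiv\frac12y^{\mathsf T}H^{-1}y$ and $Z\equiv c+q(\Sigma^{1/2}\zeta)$, with $\zeta$ standard normal. Then $\phi(t)=\mathrm Ee^{-tZ}$ and $\kappa=\mathrm E[1/Z]$. In the transient case define random variables $R$, $\Lambda$, and $\xi$ by

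$$P(R\in dt)=\frac{\phi(t)\,dt}{\kappa},\qquad\Lambda\equiv\psi(R),\qquad P(\xi\in dz)=\frac{P(Z\in dz)}{\kappa z}.$$

In the recurrent case put $\Lambda\equiv\xi\equiv0$.

Thus $\psi(t)$ is the best mean-variance value at risk aversion $t$. The law of the random risk aversion $R$ does not involve the means $(b_0,b)$. Its density contains one factor for prior optimism and one for overfitting.

EXAMPLE 2.5. (a) If $d=0$ and $c>0$, then $R$ is exponential with rate $c$, and $\Lambda=b_0-\Gamma R/2$.

(b) Let $d\ge3$, $c=b_0=0$, $\Gamma=\operatorname{diag}(0,\Sigma)$, and $H=\rho\Sigma$. Put $S^2\equiv b^{\mathsf T}\Sigma^{-1}b$. Then $\psi(t)=S^2/(2\rho+2t)$ and $P(R>t)=(1+t/\rho)^{1-d/2}$. Hence, with $U$ uniform on $(0,1)$,

$$\Lambda\overset{\text{law}}=\frac{S^2}{2\rho}\,U^{2/(d-2)},\qquad\xi\overset{\text{law}}=\frac{\chi^2_{d-2}}{2\rho}.$$

## 3. A BROWNIAN IDENTITY AND GAUSSIAN DEVICES

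Given a characteristic, let $(X^0_s,X_s)$ be Brownian motion with covariance $\Gamma$ per unit time, started at $(b_0,b)$. Define

$$Y_s\equiv cs+X_s^0+q(X_s).$$

The parameter $s$ will play the role of reciprocal sample size. Although $Y$ is in general not a Markov process, the law of its infimum can be computed. The reason is that, in the diagonal case treated first, its expected occupation density is constant above its starting level.

LEMMA 3.1. *Let $B$ be standard Brownian motion in $\mathbb R^d$, let $a_1,\dots,a_d>0$ and $x\in\mathbb R^d$, and put*

$$Y_s=cs+\tfrac12\sum_ia_i(x_i+B^i_s)^2,\qquad\psi_x(t)\equiv\tfrac12\sum_i\frac{a_ix_i^2}{1+a_it}.$$

*Suppose $c>0$, or $c=0$ and $d\ge3$. Define $\phi,\kappa,R,Z,\xi$ with $H^{-1}=\operatorname{diag}(a_i)$ and $\Sigma=I$. Then $\inf_{s\ge0}Y_s$ has the law of $\psi_x(R)$. If $x=0$, then $\inf_{s\ge1}Y_s$ has the law of $\xi$.*

PROOF. For $s_0\ge0$ let $\nu_{s_0}(\cdot)\equiv\int_{s_0}^\infty P(Y_s\in\cdot)\,ds$. For $\lambda>0$ a Gaussian integration gives $\mathrm Ee^{-\lambda Y_s}=\phi(\lambda s)e^{-\lambda\psi_x(\lambda s)}$. Therefore

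$$\int e^{-\lambda y}\,\nu_0(dy)=\frac1\lambda\int_0^\infty\phi(t)e^{-\lambda\psi_x(t)}\,dt=\int_0^\infty e^{-\lambda y}\,\kappa P(\psi_x(R)\le y)\,dy.$$

By uniqueness of Laplace transforms,

$$\nu_0(dy)=\kappa P(\psi_x(R)\le y)\,dy.\tag{3.1}$$

This density is at most $\kappa$, and it equals $\kappa$ for $y\ge\psi_x(0)=Y_0$.

After a stopping time $\tau$, the process $Y_{\tau+s}-c\tau$ has the same form as $Y$, with $x+B_\tau$ in place of $x$. Hence the conditional expected occupation density of $Y$ after $\tau$ is at most $\kappa$, and equals $\kappa$ on $[Y_\tau,\infty)$.

Let $\tau_\ell\equiv\inf\{s\ge s_0:Y_s\le\ell\}$ and $F(\ell)\equiv P(\tau_\ell<\infty)$. For $\ell<\ell'$, apply the preceding statement at $\tau_\ell$ for a lower bound and at $\tau_{\ell'}$ for an upper bound:

$$\kappa(\ell'-\ell)F(\ell)\le\nu_{s_0}\big((\ell,\ell']\big)\le\kappa(\ell'-\ell)F(\ell').$$

Since $F$ is monotone, $\nu_{s_0}$ has density $\kappa F$. At its continuity points $F$ agrees with the distribution function of $\inf_{s\ge s_0}Y_s$. Thus

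$$\nu_{s_0}(d\ell)=\kappa P\Big(\inf_{s\ge s_0}Y_s\le\ell\Big)\,d\ell.\tag{3.2}$$

The first assertion follows from (3.1) and (3.2). If $x=0$, then $Y_s$ has the law of $sZ$. Hence $\nu_1$ has density $\mathrm E[Z^{-1};Z\le\ell]=\kappa P(\xi\le\ell)$, and (3.2) gives the second assertion. ■

THEOREM 3.2. *Assume the characteristic is transient.*

(i) *The infimum $\inf_{s\ge0}Y_s$ has the law of $\Lambda=\psi(R)$. This law is either a point mass or atomless.*

(ii) *If $X^0\equiv0$ and $b=0$, then $\inf_{s\ge1}Y_s$ has the law of $\xi$.*

PROOF. By regression, write $X^0_s-b_0=\gamma\cdot(X_s-b)+\varsigma B^0_s$, where $B^0$ is a standard Brownian motion independent of $X$. Put $y_0\equiv b_0-\gamma\cdot b-\frac12\gamma^{\mathsf T}H\gamma$. Completing squares gives

$$Y_s=y_0+\varsigma B_s^0+cs+q(X_s+H\gamma),$$

$$\psi(t)=y_0-\tfrac12\varsigma^2t+\tfrac12(b+H\gamma)^{\mathsf T}(H+t\Sigma)^{-1}(b+H\gamma).$$

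In particular, $\psi$ is constant or strictly decreasing, which proves the last claim in (i).

Diagonalize $H$ and $\Sigma$ simultaneously, and let $a_i$ be the eigenvalues of $H^{-1}\Sigma$. Then $q(X_s+H\gamma)=\frac12\sum a_i(x_i+B^i_s)^2$ for a suitable $x$, and the last term of $\psi$ is $\psi_x(t)$. Assertion (ii) now follows from Lemma 3.1.

For (i), take $a>0$ and set $Y^a_s\equiv Y_s+\frac a2(B_s^0)^2$. Since

$$\varsigma B^0_s+\tfrac a2(B^0_s)^2=\tfrac a2(\varsigma/a+B^0_s)^2-\frac{\varsigma^2}{2a},$$

Lemma 3.1 applies in dimension $d+1$. It shows that $\inf Y^a$ has the law of $\psi^a(R^a)$, where

$$\psi^a(t)=y_0-\frac{\varsigma^2t}{2(1+at)}+\psi_x(t)$$

and $R^a$ has density proportional to $\phi(t)(1+at)^{-1/2}$. As $a\downarrow0$, the infimum of $Y^a$ decreases pathwise to that of $Y$. Also $\psi^a\to\psi$ pointwise, and $R^a\to R$ in total variation. This proves (i). ■

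REMARK. When $c=0$ and $X^0\equiv0$, part (i) is the classical formula for the equilibrium potential of an ellipsoid [9]. When moreover $H=\Sigma=I$, part (ii) is Getoor's law [5] for the last exit from a ball. For $c>0$ the ellipsoid shrinks with time, and (3.1) is an analogue of Newton's theorem that the potential inside an ellipsoidal shell is constant.

DEFINITION 3.3. A device is *Gaussian*, with a given characteristic, if $\Theta=\mathbb R^d$, the state $\omega=(\omega^0,\omega')$ is normal with mean $(b_0,b)$ and covariance $\Gamma$, and

$$W(\omega,\theta)=\omega^0+\theta\cdot\omega'-\tfrac12\theta^{\mathsf T}H\theta,\qquad W_1^\wedge(\theta)=c+W(\omega_0,\theta).$$

Here $\omega_0$ is the state in an independent pilot trial. The true optimal value of such a device is $\psi(0)$.

THEOREM 3.4. *Suppose device 1 is Gaussian with a transient characteristic. Suppose the index of every other device converges a.s. to a limit not exceeding a constant $v<\psi(0)$. Then*

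$$P(\text{the procedure does not settle on device }1)\le P(\psi(R)\le v).\tag{3.3}$$

*In the setting of Example 2.5(b), with $v\ge0$, the bound equals $(v/\psi(0))^{d/2-1}$.*

PROOF. The averages of the first $k$ and the first $l$ states, pilot included, have covariance $\Gamma\min(1/k,1/l)$. Hence $(V_1(m))_{m\ge0}$ has the law of $(Y_{1/(m+1)})_{m\ge0}$. By Theorem 3.2, $P(L_1\le v)\le P(\psi(R)\le v)$. All other floors are at most $v$, so Lemma 2.3 applies. ■

REMARK. The bound is attained in a limit. Replace $b_0,b,v$ by $\varepsilon^2b_0,\varepsilon b,\varepsilon^2v$, and multiply the noise in $\omega^0$ by $\varepsilon$. The right side of (3.3) is unchanged, while $\varepsilon^{-2}L_1$ has the law of the infimum of $Y$ over the points $1/(\varepsilon^2k)$, $k\ge1$. These points become dense as $\varepsilon\to0$. Against a device of constant index $\varepsilon^2v$, the left side therefore tends to the right side.

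In the setting of Example 2.5(b), adding independent fair wagers to every device changes no true optimal value but increases $d$. The failure probability then falls at least geometrically in the number of wagers added, whatever the number of devices.

## 4. SELECTION AMONG NEARLY FAIR DEVICES

Consider now a family of problems indexed by $\varepsilon>0$. In problem $\varepsilon$, a device has state distribution $\sigma_\varepsilon$ and return $W(\omega,\theta)+\varepsilon h(\omega)$. The second term is a small payment independent of the policy. Each device is assumed to satisfy the following conditions.

**(S)** The state space $\Omega$ is compact metric. The set $\Theta$ is compact and contains a closed ball $\mathcal B$ about $0$. The functions $W$, $h$, and $W_1^\wedge$ are continuous, and $W(\omega,0)=0$. The first and second $\theta$-derivatives of $W$ and $W_1^\wedge$ exist and are continuous on $\Omega\times\mathcal B$ and $\mathcal B$, respectively. Write $g(\omega)\equiv\nabla_\theta W(\omega,0)$.

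**(F)** As $\varepsilon\to0$, $\sigma_\varepsilon\to\sigma_0$ weakly and $\varepsilon^{-1}\int(h,g)\,d\sigma_\varepsilon\to(b_0,b)$. The function $W_\infty\equiv\int W(\omega,\cdot)\,\sigma_0(d\omega)$ has its unique maximum at $0$, and $H\equiv-\nabla^2W_\infty(0)$ is positive definite. The covariance $\Gamma$ of $(h,g)$ under $\sigma_0$ has a positive definite block $\Sigma$ corresponding to $g$.

**(P)** $c\equiv W_1^\wedge(0)\ge0$. If $c=0$, then under $\sigma_0$

$$G_m\equiv\nabla W_1^\wedge(0)+\sum_{j\le m}g(\omega_j)\ne0\quad\text{a.s., for every }m\ge0.$$

If $c=0$ and $d\le2$, then $h\equiv0$.

These conditions assign a characteristic to each device. Condition (F) says that no policy improves on abstention when $\varepsilon=0$. The requirement on $G_m$ excludes only countably many values of $\nabla W_1^\wedge(0)$. Both kinds of prior discussed in [12] are admitted: positive constant priors have $c>0$, and barycentric priors $\int W(\omega,\cdot)\,\hat\sigma(d\omega)$ have $c=0$.

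Write $G_m^0\equiv\sum_{j\le m}h(\omega_j)$ and $f_m\equiv[W_1^\wedge+\sum_{j\le m}W(\omega_j,\cdot)]/(m+1)$. Then

$$V(m)=\max f_m+\frac{\varepsilon G^0_m}{m+1},\qquad f_m(0)=\frac c{m+1},\qquad\nabla f_m(0)=\frac{G_m}{m+1}.$$

Convergence in law is denoted by $\Rightarrow$.

LEMMA 4.1. *For each $\eta\in(0,1)$ there is an $m_0$ such that, for all small $\varepsilon$, with probability at least $1-\eta$,*

$$\left|V(m)-\frac{c+\varepsilon G_m^0}{m+1}-q\Big(\frac{G_m}{m+1}\Big)\right|\le\eta\,q\Big(\frac{G_m}{m+1}\Big)\qquad\text{for all }m\ge m_0.$$

PROOF. Let $\|f\|\equiv\sup_\Theta|f|+\sup_{\mathcal B}(|\nabla f|+|\nabla^2f|)$. By (F) there are a ball $\mathcal B'\subseteq\mathcal B$ about $0$ and an $\eta'>0$ such that $\|f-W_\infty\|\le\eta'$ implies

$$\frac H{1+\eta}\le-\nabla^2f\le\frac H{1-\eta}\ \text{ on }\mathcal B',\qquad f<f(0)\ \text{ off }\mathcal B',\qquad H^{-1}\nabla f(0)\in\mathcal B'.$$

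For such $f$, Taylor's theorem gives

$$(1-\eta)\,q(\nabla f(0))\le\max f-f(0)\le(1+\eta)\,q(\nabla f(0)),$$

the lower bound being obtained at $\theta=(1-\eta)H^{-1}\nabla f(0)$.

It remains to show that $\|f_m-W_\infty\|\le\eta'$ for all $m\ge m_0$ with the stated probability. The map $\omega\mapsto W(\omega,\cdot)$ is continuous for $\|\cdot\|$. By a partition of unity, it is uniformly approximable by finite sums $\sum_k\chi_k(\omega)W(\omega^{(k)},\cdot)$ with $\chi_k$ continuous. Apply Hoeffding's inequality to the sample averages of the $\chi_k$, sum over $m\ge m_0$, and use $\int\chi_k\,d\sigma_\varepsilon\to\int\chi_k\,d\sigma_0$. ■

The Taylor estimate also shows that the true optimal value of the device is $\varepsilon^2(\psi(0)+o(1))$. The next lemma shows that early observations are unlikely to bring the index of a transient device down to this order.

LEMMA 4.2. *If the characteristic is transient, then for every $K\ge1$*

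$$\lim_{\delta\downarrow0}\limsup_{\varepsilon\downarrow0}P\big(V(m)\le K\varepsilon^2\text{ for some }m\le\delta\varepsilon^{-2}\big)=0.$$

PROOF. Constants $C,C'$ may depend on $K$ and the device only. The increments of $(G^0_m,G_m)$ are bounded and have mean $O(\varepsilon)$.

Suppose $c>0$. For small $\delta$, Kolmogorov's inequality gives $|\varepsilon G_m^0|\le c/2$ for all $m\le\delta\varepsilon^{-2}$, with probability at least $1-C\delta$. On this event $V(m)\ge c/(2m+2)>K\varepsilon^2$ when $\delta$ and $\varepsilon$ are small.

Suppose now $c=0$ and $d\ge3$. For fixed $m$, $\max f_m$ is a continuous function of the states. By (P) it is positive a.s. under $\sigma_0$. Weak convergence therefore gives

$$P(V(m)\le K\varepsilon^2)\to0\qquad\text{for each fixed }m.\tag{4.1}$$

Esseen's inequality [4] states that a random vector $X$ in $\mathbb R^d$ satisfies

$$\sup_xP(|X-x|\le r)\le C_d\,r^d\int_{|z|\le1/r}|\mathrm Ee^{iz\cdot X}|\,dz.$$

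The increments of $G_m$ are bounded, and their covariance tends to $\Sigma$. Their characteristic functions are thus bounded in modulus by $e^{-|z|^2/C}$ on a fixed neighborhood of $0$, for all small $\varepsilon$. Consequently

$$P(|G_m|\le r)\le Cr^dm^{-d/2},\qquad r\ge1,\ m\ge1.\tag{4.2}$$

Take $\eta\le\frac12$, and let $m_0\ge1$ be as in Lemma 4.1. On the event of that lemma, $V(m)\le K\varepsilon^2$ with $m\ge m_0$ implies

$$|G_m|^2\le C(\varepsilon^2m^2+\varepsilon m|G_m^0|).\tag{4.3}$$

Consider a block $M\le m<2M$, where $M=2^km_0\le\delta\varepsilon^{-2}$ and $\delta\le1$. Put $p\equiv\varepsilon\sqrt M\le\sqrt\delta$. By Doob's inequality, $|G_m^0|\le\sqrt{M/p}$ throughout the block, except with probability $Cp$. In that case (4.3) implies

$$|G_m|\le r\equiv1+C\sqrt M\,p^{1/4}.$$

The probability of this is bounded by the counting argument of Dvoretzky and Erdős [3]. Let $\tau$ be the first time in the block at which $|G_\tau|\le r$, with $\tau=\infty$ if there is none. Since $\varepsilon r\le C$, the second moment of $j\le r^2$ further steps is at most $C(j+\varepsilon^2j^2)\le Cr^2$. Given $\tau<\infty$, each of the events $|G_{\tau+j}|\le C'r$, $0\le j\le r^2$, therefore has probability at least $\frac12$. By (4.2),

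$$\tfrac12r^2P(\tau<\infty)\le\sum_{m\ge M}P(|G_m|\le C'r)\le Cr^dM^{1-d/2}.$$

Hence $P(\tau<\infty)\le C(r/\sqrt M)^{d-2}\le C(M^{-1/2}+p^{1/4})$.

Sum over the blocks, and use (4.1) for $m<m_0$. The upper limit in $\varepsilon$ is then at most $\eta+C(m_0^{-1/2}+\delta^{1/8})$. Here $\eta$ may be taken arbitrarily small and $m_0$ arbitrarily large. ■

THEOREM 4.3. *Assume* (S), (F), *and* (P). *For each $s_0\ge0$, as $\varepsilon\to0$,*

$$\varepsilon^{-2}\inf\{V(m):m\varepsilon^2s_0\le1\}\Rightarrow\inf_{s\ge s_0}Y_s.$$

*The limit is $0$ in the recurrent case. In all cases $\varepsilon^{-2}L\Rightarrow\Lambda$.*

PROOF. For $s>0$ let $m(s)\equiv\lfloor1/(\varepsilon^2s)\rfloor$. The invariance principle for bounded triangular arrays and Brownian time inversion give

$$\frac{(G^0_{m(s)},G_{m(s)})}{\varepsilon\,(m(s)+1)}\Rightarrow(X^0_s,X_s),\tag{4.4}$$

uniformly on compact subsets of $(0,\infty)$.

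Sample averages form a reversed martingale. Thus the probability that some average of at least $M$ increments differs from its mean by more than $\eta\varepsilon$ is at most $C/(M\eta^2\varepsilon^2)$. For $M=m(s)$ this is $O(s/\eta^2)$. Hence (4.4) holds uniformly on $(0,1/\delta]$ for each $\delta>0$. By Lemma 4.1, $\varepsilon^{-2}V(m(s))\Rightarrow Y_s$ in the same sense.

Let $I^\varepsilon$ and $I$ be the two infima in the statement, the former including the factor $\varepsilon^{-2}$. Let $I_\delta^\varepsilon$ and $I_\delta$ be the corresponding infima over $s_0\le s\le1/\delta$, $s>0$. Then $I_\delta^\varepsilon\Rightarrow I_\delta$, and $I_\delta\downarrow I$ as $\delta\downarrow0$. Since $I^\varepsilon\le I^\varepsilon_\delta$,

$$\liminf_\varepsilon P(I^\varepsilon<\ell)\ge P(I<\ell)\qquad\text{for every }\ell.\tag{4.5}$$

In the transient case, the terms omitted from $I_\delta^\varepsilon$ are controlled by Lemma 4.2. Hence $\limsup_\varepsilon P(I^\varepsilon\le\ell)\le P(I\le\ell)$, and convergence follows. Theorem 3.2 identifies the limit for $s_0=0$.

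In the recurrent case $h\equiv0$, so that $I^\varepsilon\ge0$. Also $I=0$ a.s., by neighborhood recurrence of Brownian motion in dimensions one and two. Thus (4.5) suffices. ■

THEOREM 4.4. *Let every device satisfy* (S), (F), *and* (P). *Take the variables $\Lambda_\alpha$ of Definition 2.4 to be independent, and suppose their maximum is a.s. attained by only one device. Then for every $\alpha\in A$*

$$\lim_{\varepsilon\to0}P(\text{the procedure settles on }\alpha)=P\Big(\Lambda_\alpha=\max_{\beta\in A}\Lambda_\beta\Big).$$

PROOF. The floors are independent, so $(\varepsilon^{-2}L_\alpha)_{\alpha\in A}\Rightarrow(\Lambda_\alpha)_{\alpha\in A}$ by Theorem 4.3. By Lemma 2.3, the lower limit of each settling probability is at least the stated value. The settling events are disjoint, and the stated values sum to one. ■

REMARK. By Theorem 3.2, the uniqueness hypothesis holds if at most one $\Lambda_\alpha$ is constant. It also holds if $h\equiv0$ for all devices and some transient device has $b\ne0$.

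For $d=0$, division of the returns by $\varepsilon$ produces an ordinary bandit with prior optimism $c/\varepsilon$ and gaps of order $\varepsilon$. Example 2.5(a) then gives the counterpart, at this scale of gaps, of the exponential formula in [14].

ILLUSTRATION 4.5 (Risk-averse gambler). Let $\omega\in\mathbb R^d$ list the bounded net payoffs of $d$ wagers, and let $\theta$ list the stakes. Take $h\equiv0$ and $W(\omega,\theta)=u(\theta\cdot\omega)$. Here $u$ is concave and twice continuously differentiable, with $u(0)=0$, $u'(0)=1$, and $u''(0)=-\rho<0$. Suppose the payoffs have mean $\varepsilon b+o(\varepsilon)$ and nonsingular limiting covariance $\Sigma$. Let the priors be barycentric and satisfy (P).

Then $H=\rho\Sigma$, and Example 2.5(b) applies when $d\ge3$. If some device has $d_\alpha\ge3$ and $S_\alpha>0$, the gambler settles, in the limit, on the device that maximizes

$$S_\alpha U_\alpha^{1/(d_\alpha-2)}\qquad(d_\alpha\ge3),$$

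where the $U_\alpha$ are independent and uniform. A device with $d_\alpha\le2$ has limiting probability zero, however large its Sharpe ratio.

For two devices with $d_1,d_2\ge3$ and $S_1\ge S_2>0$, the second is selected with limiting probability

$$\mathrm E\Big[\big(S_2U_2^{1/(d_2-2)}/S_1\big)^{d_1-2}\Big],$$

which is (1.1). If $d_1=3$, $d_2=12$, and $S_2=0.6S_1$, the inferior device is selected with limiting probability $6/11$.

When all devices are recurrent, Theorem 4.4 does not apply. The two-armed bandit of [12], with bets allowed on either side, shows that the answer can then depend on finer features of the prior.

THEOREM 4.6. *For $\alpha=1,2$ let $\Theta_\alpha=[-1,1]$ and $W(\omega,\theta)=\theta\omega$, where $\omega=\pm1$ has mean $\varepsilon b_\alpha$ and $b_\alpha\ne0$. Let $W_1^\wedge(\theta)=g_\alpha\theta$ with $0<|g_\alpha|<1$, and put $e_\alpha\equiv\min(|g_\alpha|,1-|g_\alpha|)$. Then*

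$$\lim_{\varepsilon\to0}P(\text{the procedure settles on }1)=\frac2\pi\arctan\left(\frac{|b_1|}{|b_2|}\sqrt{\frac{e_1}{e_2}}\right).$$

PROOF. For one device, $V(m)=|G_m|/(m+1)$. The walk $G_m$ takes unit steps on $g+\mathbb Z$, so $|G_m|\ge e$. The convergence (4.4) holds as before, with $X$ a standard Brownian motion started at $b$. Fix $t>0$.

If $L<\varepsilon^2e/t$, then $\varepsilon^{-1}V(m)<\varepsilon e/t$ for some $m\ge\lfloor t\varepsilon^{-2}\rfloor$. By (4.4), the upper limit of the probability of this event is at most the probability that $X$ vanishes on $[0,1/t]$.

Conversely, suppose $G_m$ takes both signs for $m\ge\lfloor t\varepsilon^{-2}\rfloor$. Then $|G_m|=e$ for some such $m$, so $L<\varepsilon^2e/t$. The lower limit is thus at least the probability that $X$ takes both signs on $[0,1/t]$.

Both Brownian probabilities equal $P(\zeta^2\ge b^2t)$, with $\zeta$ standard normal. Hence $\varepsilon^{-2}L\Rightarrow eb^2/\zeta^2$. Argue as in Theorem 4.4, noting that the ratio of two independent standard normal variables is Cauchy. ■

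Subtracting $\theta^2/2$ from the return and the prior replaces each index $V$ by $V^2/2$, and leaves the choice of devices unchanged. The modified devices satisfy (S), (F), and (P), and their characteristics do not involve $g_\alpha$. Thus no selection law depending only on the characteristics can cover the case in which all devices are recurrent.

## 5. ALLOCATION AMONG FAIR DEVICES

Now let $\sigma_\varepsilon\equiv\sigma_0$ and $h\equiv0$, so that there is a single problem and every device has true optimal value zero. Let $N(n)\equiv(N_\alpha(n))_{\alpha\in A}$ count the uses of the devices in the first $n$ periods.

THEOREM 5.1. *Let every device satisfy* (S), (F), *and* (P), *with $\sigma_\varepsilon\equiv\sigma_0$ and $h\equiv0$. Suppose at least one device is transient. Take the variables $\xi_\alpha$ of Definition 2.4 to be independent. Then, as $n\to\infty$,*

$$\frac{N(n)}n\Rightarrow D\equiv\frac{(\xi_\alpha)_{\alpha\in A}}{\sum_{\beta\in A}\xi_\beta}.$$

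PROOF. By (P), all indices are a.s. positive. By the uniform law of large numbers, $V_\alpha(m)\to0$ a.s. Hence every device is used infinitely often, since the index of an abandoned device would eventually exceed that of any device used infinitely often.

Define

$$L_\alpha(k)\equiv\min_{m\le k}V_\alpha(m),\qquad T_\alpha(\ell)\equiv\min\{m:V_\alpha(m)\le\ell\}.$$

Theorem 4.3, with $s_0=1$ and $\varepsilon=k^{-1/2}$, and Theorem 3.2(ii) give $kL_\alpha(k)\Rightarrow\xi_\alpha$. Since $T_\alpha(\ell)\le k$ exactly when $L_\alpha(k)\le\ell$, it follows that $\ell\,T_\alpha(\ell)\Rightarrow\xi_\alpha$ as $\ell\downarrow0$.

The limit will first be established along random times. Let $n_{\alpha k}$ be the number of periods preceding the $(k+1)$th use of $\alpha$. For $k\ge1$ put $\ell\equiv L_\alpha(k)$ and $\ell'\equiv\ell k/(k+1)$. Then

$$T_\beta(\ell)\le N_\beta(n_{\alpha k})\le T_\beta(\ell'),\qquad\beta\ne\alpha.\tag{5.1}$$

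The first inequality holds because, by period $n_{\alpha k}+1$, device $\alpha$ has been chosen at index $\ell$. The index of $\beta$ was then at most $\ell$. The second holds because the index of $\alpha$ has never been below $\ell$, so $\beta$ has never been chosen at an index of $\ell'$ or less.

Condition on the states of device $\alpha$. These determine $\ell$, which tends to zero, and they are independent of the functions $T_\beta$. After multiplication by $\ell$, both bounding vectors in (5.1) therefore converge in law to $(\xi_\beta)_{\beta\ne\alpha}$, jointly with $k\ell\Rightarrow\xi_\alpha$. Since $N_\alpha(n_{\alpha k})=k$,

$$D^{\alpha k}\equiv\frac{N(n_{\alpha k})}{n_{\alpha k}}\Rightarrow D\qquad(k\to\infty).\tag{5.2}$$

To pass to fixed times, let $f$ be continuous on the simplex, with $0\le f\le1$. Let $w\ge0$ be continuous, supported in $[1,1+\eta]$, and of integral one. For integers $r\ge1$ set

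$$\Phi_r\equiv\frac1r\sum_{n\ge1}w(n/r)\,\mathrm Ef(N(n)/n).$$

Each $n$ equals $n_{\alpha k}$ for exactly one pair $(\alpha,k)$, and $n_{\alpha k}=k/D^{\alpha k}_\alpha$ for $k\ge1$. Keeping only the transient devices and the terms with $k\ge1$ gives

$$\Phi_r\ge\sum_{\alpha\text{ transient}}\frac1r\sum_{k\ge1}\mathrm E\left[w\Big(\frac k{rD_\alpha^{\alpha k}}\Big)f(D^{\alpha k})\right].$$

Write the inner sum as an integral over $x>0$, with $k=\lceil rx\rceil$. For transient $\alpha$ one has $D_\alpha>0$ a.s., and for recurrent $\alpha$ one has $D_\alpha=0$. By (5.2) and Fatou's lemma,

$$\liminf_r\Phi_r\ge\sum_{\alpha\text{ transient}}\mathrm E\Big[f(D)\int_0^\infty w(x/D_\alpha)\,dx\Big]=\sum_\alpha\mathrm E[D_\alpha f(D)]=\mathrm Ef(D).$$

The same argument applies to $1-f$, and $r^{-1}\sum_nw(n/r)\to1$. Hence $\Phi_r\to\mathrm Ef(D)$.

Finally, for $r\le n\le(1+\eta)r$, each coordinate of $N(n)/n$ is within $\eta$ of the corresponding coordinate of $N(r)/r$. Uniform continuity of $f$, with $\eta\downarrow0$, gives $\mathrm Ef(N(r)/r)\to\mathrm Ef(D)$. ■

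REMARK. The agreement between the law at fixed times and the law of normalized passage times parallels the multidimensional arcsine law of Barlow, Pitman, and Yor [2]. Only one-dimensional limit laws for the passage times are needed here.

ILLUSTRATION 5.2 (Risk-averse gambler). In Illustration 4.5, let the wagers be exactly fair and let every $d_\alpha\ge3$. By Example 2.5(b), the time shares converge in law to the Dirichlet distribution with parameters $(d_\alpha-2)/2$ (see [7] for its representation by gamma variables). The limit does not depend on the utility function, the payoff distributions, or the admissible barycentric priors. Two devices with three wagers each give the arcsine law. Two devices with four wagers each give the uniform law.

## 6. CONCLUSION

Maximization within devices supplies the criterion filter with an amount of exploration that can be calculated. Under conditions (S), (F), and (P), a nearly fair transient device is valued in the limit at its mean-variance optimum for a random risk aversion, with density proportional to $e^{-ct}\det(I+tH^{-1}\Sigma)^{-1/2}$. In the absence of ties, the device of highest value is selected. The same law bounds the probability of missing a best Gaussian device with transient characteristic, and a companion law determines the allocation among fair devices. Pessimistic priors, general collections of recurrent devices, and nonasymptotic bounds for non-Gaussian states have not been treated.
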